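# Pricing Social Visibility with Fair Rewards: Hardness and Optimal Approximation

Claude

*Autonomous unpublished manuscript*

**Abstract.** An online social network (OSN) can sell visibility by paying suppliers to follow requesters. In the service of Zheng, Xie and Lui, the operator posts a price, selects at most $b$ suppliers, and divides a fraction $\alpha$ of its income among them by the Shapley value. At any given price, revenue can be approximated within $1-1/e$. We determine how far this guarantee extends when the operator, who knows all valuations, maximizes revenue plus $\lambda$ times the users' surplus. Here $\lambda=0$ gives revenue and $\lambda=1$ gives social welfare. For fixed rational $\alpha\in(0,1)$ and $\lambda\in[0,1]$, let

$$\kappa=\frac{e}{e-1},\qquad \rho=1+\frac{\lambda\alpha}{1-\alpha},\qquad \Gamma=\kappa+\max\Big\{0,\ \ln\frac{\rho}{\kappa}\Big\}.\tag{1}$$

We prove that beating the ratio $1/\Gamma$ by any constant is NP-hard when content travels at least two hops. We also give a randomized polynomial-time algorithm with expected ratio $1/\Gamma-\epsilon$ for every fixed $\epsilon>0$. Thus, with at least two hops and unless NP = RP, the threshold for social welfare is $1-1/e$ exactly when $\alpha\le 1/e$. The hardness persists under every rule that splits the credit for each newly reached user into shares within a constant factor of one another.

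## I. Introduction

A user of an OSN is seen by her followers and, through reposting, by users a few hops further away. Gaining a well-connected follower can therefore be worth money. Zheng, Xie and Lui [1] built a market on this observation. *Requesters* pay for each user they newly reach. Up to $b$ *suppliers* follow them and are rewarded according to their Shapley contributions. The operator keeps a fixed commission.

The main algorithmic result of [1] is that revenue is submodular in the supplier set, so greedy selection achieves ratio $1-1/e$. The Shapley value plays no part in that result, because revenue depends only on the sum of the contributions. The individual contributions do matter to the users. Suppliers have different costs per unit of contribution, and the surplus of the market depends on who is credited with what. This paper studies the following question: *How much of the $1-1/e$ guarantee survives when the operator also values the surplus of its users?*

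Two difficulties arise. First, a costly supplier takes credit away from cheaper ones who reach the same users, so the objective is neither monotone nor submodular. Second, this dilution interacts with the budget $b$. Treating the two effects separately multiplies their losses, and the product turns out to be far from the truth. Our contributions are:

- We prove that for every fixed rational $\alpha$ and $\lambda$, and every visibility threshold of at least two hops, it is NP-hard to beat the ratio $1/\Gamma$ of (1) by a constant. One requester suffices.
- We design a randomized rounding algorithm that attains $1/\Gamma-\epsilon$ in expectation. The threshold stays at $1-1/e$ while $\rho\le e/(e-1)$ and falls afterwards. For the value $\alpha=0.6$ used in [1], the threshold for welfare is about $0.490$.
- We show that the loss comes from sharing credit. It persists under every rule with boundedly unequal shares, and it disappears if the cheapest supplier receives all the credit.

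## II. Model & Problem Formulation

### A. The Visibility Service

**Network.** We use the model of [1]. The OSN is a directed graph in which an edge $(v,u)$ means that $v$ follows $u$. Let $D(v,u)$ be the distance from $v$ to $u$. User $u$ is visible to $v$ if $D(v,u)\le\tau$, where $\tau\ge1$ is the visibility threshold.

**Participation.** The requesters $\mathcal R$ and the suppliers $\mathcal S$ are disjoint sets of users. They have rational per-unit valuations $p_r,q_u\in[0,1]$, known to the operator. The operator charges $p\in[0,1]$ per unit of visibility and pays $\alpha p$ per unit of contribution. The willing users are

$$\widetilde R(p)=\{r\in\mathcal R:p_r\ge p\},\qquad \widetilde S(\alpha p)=\{u\in\mathcal S:q_u\le\alpha p\}.$$

The operator selects $M\subseteq\widetilde S(\alpha p)$ with $|M|\le b$. Every supplier in $M$ then follows every requester in $\widetilde R(p)$.

**Rewards.** Let $I_r(p,M)$ be the number of users to whom $r$ becomes newly visible, and let $I=\sum_r I_r$. The contribution $\phi_u(p,M)$ of $u\in M$ is its Shapley value [6] in the game $I(p,\cdot)$ on the player set $M$.

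### B. Revenue and Surplus

**The objective.** We add the surplus of both sides of the market to the revenue, with weight $\lambda$:

$$W(p,M)=(1-\alpha)p\,I+\lambda\sum_{r\in\widetilde R(p)}(p_r-p)I_r+\lambda\sum_{u\in M}(\alpha p-q_u)\phi_u .$$

**Problem 1 (Optimal pricing with user surplus).** *Given the network, the valuations and $b$, maximize $W(p,M)$ subject to $p\in[0,1]$, $M\subseteq\widetilde S(\alpha p)$ and $|M|\le b$.*

The mechanism and the feasible set are those of [1], and $\lambda=0$ is the problem studied there. For $\lambda=1$ the payments cancel and $W=\sum_r p_rI_r-\sum_u q_u\phi_u$ is the social welfare. This is also the revenue from charging and paying every participant her own valuation.

**A closed form.** Fix $p>0$. A *pair* is $\omega=(r,v)$ with $r\in\widetilde R(p)$ and $D(v,r)>\tau$. Define

$$N_\omega=\{u\in\widetilde S(\alpha p):D(v,u)\le\tau-1\},\qquad m_u=1+\frac{\lambda(\alpha p-q_u)}{(1-\alpha)p},\qquad c_\omega=\frac{\lambda(p_r-p)}{(1-\alpha)p}.$$

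We call $m_u$ the *margin* of $u$. Cheaper suppliers have higher margins. We always have $m_u\in[1,\rho]$ and $c_\omega\ge0$.

**Lemma 1.** *For $p>0$ we have $W(p,M)=(1-\alpha)p\,F(M)$, where*

$$F(M)=\sum_{\omega:\,N_\omega\cap M\ne\emptyset}\ \frac1{|N_\omega\cap M|}\sum_{u\in N_\omega\cap M}(c_\omega+m_u).\tag{2}$$

*If the optimum of Problem 1 is positive, it is attained at a price equal to some requester's valuation.*

Lemma 1 says that a pair earns the *average* margin of the selected suppliers who reach it. A pair reached by one supplier of margin $\rho$ earns margin $\rho$. Adding suppliers of margin $1$ lowers this to $(\rho+1)/2$ and then to $(\rho+2)/3$. This is why monotonicity and submodularity both fail when $\rho>1$.

## III. Hardness and Algorithms for Optimal Pricing

We first prove a limit on the approximation ratio. We then match it at a given price, and finally choose the price. Throughout, $\alpha\in(0,1)$ and $\lambda\in[0,1]$ are fixed rationals and $b$ is part of the input. *All proofs are in the appendices.*

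### A. Hardness Analysis

**Theorem 1.** *Fix $\tau\ge2$ and $\epsilon>0$. It is NP-hard to approximate Problem 1 within the ratio $1/\Gamma+\epsilon$. This holds even with one requester and a constant number of distinct supplier valuations.*

For $\lambda=0$, Theorem 1 is essentially Feige's bound for maximum coverage [3], and it shows that the ratio in [1] is optimal. The new range is $\rho>\kappa$.

**The construction.** Suppliers form classes of increasing margin, and each class has its own layer of followers. The lowest class has margin $1$ and needs almost the whole budget. The other margins fill the interval $(\kappa,\rho]$.

If a given formula is satisfiable, every class can serve its own layer while barely touching the others. Otherwise, a class that noticeably reaches any layer also floods all higher layers, and pulls their average margin down to at most about its own. The operator is then effectively confined to one margin. The lowest class contributes $\kappa-1$ to the resulting gap, and the others contribute $1+\ln(\rho/\kappa)$.

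### B. Design & Analysis of `RoundSuppliers`$(p)$

**The relaxation.** Fix $p>0$ and consider the linear program

$$\max\ \sum_\omega\sum_{u\in N_\omega}(c_\omega+m_u)z_{\omega u}\quad\text{s.t.}\quad 0\le z_{\omega u}\le x_u\le 1,\quad \sum_u z_{\omega u}\le1,\quad \sum_u x_u\le b.\tag{3}$$

It lets each pair use its best supplier, so its value is at least $\max_M F(M)$.

**Our approach.** We discard the suppliers below a random margin cutoff and spend the freed budget on the rest, favoring those just above the cutoff. The amount is governed by

$$\ell(v)=-\ln(1-1/v)\qquad(v>1).$$

This is the Poisson rate that yields at least one success with probability $1/v$. It decreases from $\infty$ to $0$, and $\ell(\kappa)=1$.

Fix $\epsilon\in(0,1/2]$ and put $\bar\rho=\max\{\rho,\kappa\}$. Take an optimal solution of (3), drop the suppliers with $x_u=0$, and set $\beta_u=(1-\epsilon)x_u/b$. Add a dummy supplier of margin $1$, never selected, whose weight brings $\sum_u\beta_u$ to $1$. Its weight is at least $\epsilon$. Define $K$ by

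$$\sum_u\beta_u\,\ell(\hat m_u)=1,\qquad\text{where }\hat m_u=\max\{m_u,K\}.\tag{4}$$

The left side is continuous and strictly decreasing in $K$. It is unbounded as $K\downarrow1$ and at most $1$ at $K=\kappa$. So there is a unique solution $K\in(1,\kappa]$.

For $0\le s<K$ put $\theta(s)=1$. For $K\le s\le\bar\rho$ put

$$\theta(s)=\min\Big\{\theta\ge 1/s:\ \sum_{u:\,m_u>s}\beta_u\,\ell(m_u\theta)\le1\Big\}.\tag{5}$$

By (4), $\theta(s)\le1$.

**Algorithm 1:** `RoundSuppliers`$(p)$

1. If $b<2/\epsilon^2$, return the best feasible set by enumeration.
2. Solve (3), and compute $K$ and $\theta(\cdot)$.
3. Draw $s\in[0,\bar\rho]$ with density proportional to $\theta(s)$.
4. Set $y_u=\ell(\hat m_u\theta(s))$ if $\hat m_u>s$, and $y_u=0$ otherwise.
5. Put each supplier $u$ in $M'$ independently with probability $\min\{1,x_uy_u\}$.
6. If $|M'|\le b$, return $M'$. Otherwise return the $b$ suppliers whose terms in $F(M')$ have the largest totals.

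The analysis rests on two lemmas. The first bounds the normalizing constant in step 3.

**Lemma 2.** $\displaystyle\int_0^{\bar\rho}\theta(s)\,ds\le\Gamma$.

The second shows that, before normalization, every pair recovers its full value in (3).

**Lemma 3.** *Let $F_\omega(s)$ be the expected term of the pair $\omega$ in $F(M')$, given $s$. Then*

$$\int_0^{\bar\rho}\theta(s)F_\omega(s)\,ds\ \ge\ \sum_{u\in N_\omega}(c_\omega+m_u)z_{\omega u}.$$

Lemma 3 cannot be proved one cutoff at a time. A pair that (3) splits between low and high margins can fall short on the cutoffs $s<K$. We show that the higher cutoffs always repay this shortfall.

**Theorem 2.** *For every $\tau\ge 1$, every $p>0$ and every fixed $\epsilon\in(0,1/2]$, Algorithm 1 can be implemented in polynomial time. It returns a feasible set $M$ with*

$$\mathbb E\,W(p,M)\ \ge\ \big(1/\Gamma-O(\epsilon)\big)\max_{M^*}W(p,M^*),$$

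*where $M^*$ ranges over the sets feasible at price $p$.*

Theorem 2 says that the gap in Theorem 1 is the worst possible: no other interaction between budget and dilution costs more.

### C. Choosing the Price

Run Algorithm 1 at each positive requester valuation and keep the best outcome. By Lemma 1 this loses nothing, so the price grid and the Lipschitz assumption of [1] are not needed. Together with Theorem 1, this gives our main result.

**Corollary 1.** *Fix $\tau\ge2$. Unless NP = RP, the supremum of the expected ratios achievable for Problem 1 in randomized polynomial time is exactly $1/\Gamma$. It equals $1-1/e$ if and only if $(e-1)\lambda\alpha\le1-\alpha$. For social welfare, this condition is $\alpha\le1/e$.*

## IV. The Role of Fair Division

One might hope to escape Theorem 1 by adjusting the Shapley value in favor of cheap suppliers. A *division rule* splits one unit of credit for each newly reached pair $\omega$ among the suppliers in $N_\omega\cap M$. Call it *$\Lambda$-balanced* if any two shares of the same pair are within a factor $\Lambda$. The shares may depend on the whole instance. The Shapley value is $1$-balanced. Any rule defines a version of Problem 1, with $\phi_u$ equal to the total credit of $u$.

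**Theorem 3.** *For every fixed $\Lambda\ge1$, Theorem 1 holds under every $\Lambda$-balanced division rule.*

Theorem 3 says that no bounded favoritism improves on the threshold of the Shapley value. Unbounded favoritism does. If the cheapest supplier in $N_\omega\cap M$ takes all the credit, the average in (2) becomes a maximum. The objective is then monotone and submodular, so greedy selection achieves $1-1/e$ for all $\alpha$ and $\lambda$ [2].

## V. Evaluating the Threshold

**Baseline.** A natural competitor combines the greedy algorithm of [1] with the price cutoffs of [8]. Let $G(s)$ be the largest total of $c_\omega+s$ over reached pairs, using at most $b$ suppliers of margin at least $s$. Greedy selection finds a set with $F\ge G(s)/\kappa$. Also $\max F\le G(1)+\int_1^\rho G(s)\,ds/s$. The best cutoff therefore guarantees the ratio $1/(\kappa(1+\ln\rho))$.

**Comparison.** Table I evaluates both formulas for social welfare.

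*Table I. Approximation ratios for $\lambda=1$.*

| $\alpha$ | $1/e$ | 0.5 | 0.6 | 0.7 | 0.8 | 0.9 |
|---|---|---|---|---|---|---|
| Baseline guarantee | 0.433 | 0.373 | 0.330 | 0.287 | 0.242 | 0.191 |
| Threshold $1/\Gamma$ | 0.632 | 0.551 | 0.490 | 0.430 | 0.366 | 0.292 |

At $\alpha=0.6$, the operator can give user surplus a weight of up to about $\lambda=0.388$ before the threshold falls below $1-1/e$.

## VI. Related Work

The service and its revenue guarantee are due to Zheng, Xie and Lui [1], who build on [2]. Feige [3] proved that $1-1/e$ is optimal for maximum coverage, and our universe $A$ in Appendix B is his partition construction. The equal-split form of the Shapley value in coverage games is known; see, for example, [7]. Comparison with a Poisson distribution is a standard tool for rounding coverage programs [13].

The closest results come from assortment optimization. When $c_\omega=0$, formula (2) is the revenue in the consideration set model of Akchen and Mitrofanov [10], with margins as prices. They prove hardness in terms of the number of products. For ranking-based models, Aouad et al. [9] prove hardness of order $\log^{1-\epsilon}\rho$ in the price ratio $\rho$, and a logarithmic upper bound. Berbeglia and Joret [8] show that price cutoffs lose a factor of at most $1+\ln\rho$ when there is no budget, and that this analysis is tight. With a budget and equal prices, El Housni and Udwani [11] prove $1-1/e$ hardness for mixed logit models.

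These works do not give the threshold when a budget and unequal prices are both present. Our proofs work with (2) directly, so they also show that $1/\Gamma$ is the threshold for cardinality-constrained assortment optimization in the explicitly given consideration set model with fixed rational price ratio $\rho$. The idea of using price classes of equal revenue, in which low prices undercut high ones, comes from earlier hardness proofs such as [9], [12]. Our reduction adds a flooding mechanism that makes the gap exact under equal sharing.

## VII. Conclusions

For the visibility service of [1], with known valuations and at least two hops, we determined the optimal polynomial-time approximation ratio for each fixed commission and each fixed weight on user surplus, assuming NP ≠ RP. The ratio is $1-1/e$ until the spread of margins reaches $e/(e-1)$. Beyond that point, its reciprocal grows by exactly the logarithm of the excess factor. Our reduction has very large constants and treats $\alpha$ as fixed. We leave open the case in which the commission $1-\alpha$ shrinks as the network grows.

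## Appendix A. Proof of Lemma 1

Let $\omega=(r,v)$ be a pair. After the links are added, any path from $v$ to $r$ of length at most $\tau$ must use a new link. Its first new link starts at some $u\in M$ with $D(v,u)\le\tau-1$. Conversely, any such $u$ gives such a path. So $I(p,\cdot)$ is the sum over pairs of the games $\mathbf 1[N_\omega\cap M\neq\emptyset]$.

In each of these games, the players outside $N_\omega$ are null and the others are symmetric. By additivity, the Shapley value splits each reached pair equally among $N_\omega\cap M$. A unit of the pair $(r,v)$ credited to $u$ adds to $W$ the amount

$$(1-\alpha)p+\lambda(p_r-p)+\lambda(\alpha p-q_u)=(1-\alpha)(1-\lambda)p+\lambda(p_r-q_u).\tag{6}$$

For $p>0$ this equals $(1-\alpha)p(c_\omega+m_u)$, which proves (2).

Now take a solution of positive value and raise $p$ to the smallest positive requester valuation that is at least $p$. The set $M$ stays feasible, and (6) does not decrease. A requester leaves only if $p=p_r=0$, and then her pairs were worth zero. ∎

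## Appendix B. Proofs of Theorems 1 and 3

We use the following form of the PCP theorem with parallel repetition [4], [5]; see [3, Section 2] for the regularity.

**Label cover.** For every $\eta>0$ there is a polynomial-time reduction from 3SAT that outputs a biregular bipartite graph on $\mathcal Y\cup\mathcal Z$ and a map $\pi_f:\Sigma\to\Pi$ for each edge $f$. The degrees and the alphabets $\Sigma,\Pi$ depend only on $\eta$. A labeling gives each $y\in\mathcal Y$ a label $\sigma_y\in\Sigma$ and each $z\in\mathcal Z$ a label $\xi_z\in\Pi$. It satisfies the edge $f=yz$ if $\pi_f(\sigma_y)=\xi_z$. If the formula is satisfiable, some labeling satisfies all edges. Otherwise, every labeling satisfies at most an $\eta$ fraction.

These properties survive taking disjoint copies of the graph and adding unused labels to $\Pi$.

Suppose the formula is unsatisfiable and each $y$ has a possibly empty list $L_y\subseteq\Sigma$ of size at most $C$. Choose $z$ uniformly, and choose edges $f=yz$ and $f'=y'z$ independently and uniformly at $z$. Then

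$$\Pr\big[\pi_f(L_y)\cap\pi_{f'}(L_{y'})\ne\emptyset\big]\le C^2\eta.\tag{7}$$

To see this, label each $y$ by a random element of its list. Label each $z$ by projecting an independent random list element along a random incident edge. Use arbitrary labels when a list is empty. The expected fraction of satisfied edges is at least the left side of (7) divided by $C^2$.

### The gadget

**Lemma 4.** *For every $\delta\in(0,1)$ and every positive integer $H$, there are integer constants $\Delta$ and $P$, with $H$ dividing $P$, for which the following holds. Given a 3SAT formula and a unary integer $N$, one can construct in polynomial time an index set $J$, an integer $b'\ge N$, universes $A$ and $T$ with $|T|\ge N$, and sets $A_u\subseteq A$ and $T_u\subseteq T$ for $u\in J$, such that:*

*(a) Each point of $A$ or $T$ lies in at most $\Delta$ sets, and each $|T_u|\le\Delta$.*

*(b) If the formula is satisfiable, some $M\subseteq J$ of size $b'$ covers all of $A$ and at most a $1/P$ fraction of $T$.*

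*(c) If it is unsatisfiable, every $M$ that covers at least a $\delta$ fraction of $A$ covers at least an $H/P$ fraction of $T$.*

*(d) If it is unsatisfiable, every $M$ with $|M|\le(1+\delta)b'$ covers at most a $1/\kappa+4\delta$ fraction of $A$.*

*Proof.* Choose an integer $d\ge2$ with $(1-1/d)^d\ge1/e-\delta$, and put $C=2d/\delta$. Take a label cover instance with

$$\eta=\min\{\delta/(d^2C^2),\ \delta^2/(d^2H)\}.$$

Pad it so that $H$ divides $P=|\Pi|$ and $|\mathcal Y|,|\mathcal Z|\ge N$. Set $J=\mathcal Y\times\Sigma$, $b'=|\mathcal Y|$ and $T=\mathcal Z\times\Pi$. Let

$$T_{(y,\sigma)}=\{(z,\pi_f(\sigma)):f=yz\text{ is an edge}\}.$$

The points of $A$ are the tuples $(z,f_1,\dots,f_d,\psi)$, where each $f_i=y_iz$ is an edge at $z$ and $\psi:\Pi\to\{1,\dots,d\}$ is any function. Such a point lies in $A_{(y,\sigma)}$ if $y_i=y$ and $\psi(\pi_{f_i}(\sigma))=i$ for some $i$. In a uniform point of $A$, each $y_i$ is uniform in $\mathcal Y$. A set $M\subseteq J$ defines lists $L_y=\{\sigma:(y,\sigma)\in M\}$.

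(a) This holds because the degrees and alphabets are constant.

(b) Take $M=\{(y,\sigma_y):y\in\mathcal Y\}$ for a satisfying labeling. Each point of $A$ is covered through the index $i=\psi(\xi_z)$. In $T$, only the points $(z,\xi_z)$ are covered.

(c) By a union bound over $y_1,\dots,y_d$, at least a $\delta/d$ fraction of the lists are nonempty. Keep one label from each. Let $g(z,\xi)$ be the fraction of edges at $z$ whose kept label projects to $\xi$. Then $\sum g\ge|\mathcal Z|\delta/d$, and (7) with lists of size one gives $\sum g^2\le|\mathcal Z|\eta$. By Cauchy–Schwarz, the support of $g$ has size at least

$$|\mathcal Z|\,\delta^2/(d^2\eta)\ \ge\ H|\mathcal Z|=(H/P)|T|.$$

All of this support is covered by $M$.

(d) The mean list size is at most $1+\delta\le2$. So some $L_{y_i}$ has size above $C$ with probability at most $2d/C=\delta$. By (7), two of the $d$ lists have size at most $C$ and intersecting projections with probability at most $d^2C^2\eta\le\delta$.

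Outside these events the projections are disjoint. A random $\psi$ then leaves the point uncovered with probability at least $(1-1/d)^{\sum_i|L_{y_i}|}$. By Jensen's inequality, the uncovered fraction is at least

$$(1-1/d)^{d(1+\delta)}-2\delta\ \ge\ 1/e-4\delta.$$

The last step uses $x^{1+\delta}\ge x-\delta x\ln(1/x)\ge x-\delta$ for $0<x\le1$. ∎

### The network

We prove Theorem 3. Theorem 1 is the case $\Lambda=1$.

**Margins and weights.** We choose rational margins $1=m_0<m_1<\dots<m_k\le\rho$ and positive rational weights $a_0,\dots,a_k$ such that

$$\frac{a_0}{\kappa}+\sum_{i\ge1}a_i\le1,\qquad m_i\sum_{i'\ge i}a_{i'}=1\quad(1\le i\le k),\qquad \sum_{i\ge 0} a_im_i\ge\Gamma-\epsilon'.\tag{8}$$

Here $\epsilon'>0$ is any given constant.

- If $\rho\le\kappa$, take $k=0$ and $a_0$ just below $\kappa$.
- If $\rho>\kappa$, take $m_1$ just above $\kappa$ and a fine grid up to $m_k=\rho$. Put $a_i=1/m_i-1/m_{i+1}$ for $1\le i<k$, put $a_k=1/m_k$, and take $a_0$ just below $\kappa-1$.

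In the second case, $\sum_i a_im_i=a_0+1+\sum_{1\le i<k}(1-m_i/m_{i+1})$. This approaches $\kappa+\ln(\rho/\kappa)$, so (8) can be met.

**Suppliers.** Fix a small rational $\delta>0$. For $j=k,k-1,\dots,0$ in this order, apply Lemma 4 to the same formula. Write the output as $J_j,b_j,A_j,T_j$, with constants $\Delta_j,P_j$. The parameters are

$$C_j=\sum_{j'>j}\Delta_{j'}P_{j'},\qquad Q_j=\Big\lceil\frac{4(\Lambda C_j+k+1)}{\delta^2}\Big\rceil,\qquad H_j=Q_j^{k+1},$$

$$N_j=\Big\lceil\delta^{-1}\max\Big\{P_j^2\Delta_j^2,\ \sum_{j'>j}b_{j'}\Big\}\Big\rceil.$$

This is not circular, since $P_j$ and $\Delta_j$ do not depend on $N_j$.

The elements of $J_j$ are the suppliers of *class* $j$. Class $0$ has valuation $\alpha$. Class $j\ge1$ has valuation $\alpha-(m_j-1)(1-\alpha)/\lambda\in[0,\alpha]$. At price $1$, every supplier is willing and class $j$ has margin $m_j$. The budget is $b=\sum_jb_j\le(1+\delta)b_0$.

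**Followers.** For $0\le j\le i\le k$, let $n_{ji}=P_jQ_j^{\,i-k-1}$. This is an integer between $P_j/H_j$ and $P_j/Q_j$. *Layer* $i$ is the product

$$A_i\times\prod_{j<i}T_j^{\,n_{ji}}.$$

Call the coordinates in $T_j$ the *$j$-probes*. A point of layer $i$ follows:

- each supplier $u$ of class $i$ such that $A_u$ contains its first coordinate;
- each supplier $u$ of class $j<i$ such that $T_u$ contains one of its $j$-probes.

A point therefore follows at most $C_j$ suppliers of classes above $j$.

Replace the points of each layer by equal numbers of users, so that layer $i$ has $a_iB$ users for a common $B\ge\rho|\mathcal S|/\delta$. Add one isolated requester of valuation $1$. There are no other edges. The size is polynomial, because $k$ and all $n_{ji}$ are constants.

Since $\tau\ge2$, a selected supplier reaches exactly itself and its followers. Let $V_i$ be the mean over layer $i$ of the credit-weighted margin, using the class margins $m_j$ and counting unreached users as zero. By (6), price $1$ gives each unit of credit its largest value. The suppliers' own pairs add at most $\delta$ after normalization. Hence every feasible solution satisfies

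$$\frac{W}{(1-\alpha)B}\le\sum_ia_iV_i+\delta,$$

and at price $1$ the left side is at least $\sum_ia_iV_i$.

**Satisfiable formulas.** Post price $1$ and select the union of the sets in Lemma 4(b). Every user of layer $i$ follows a selected supplier of class $i$. The fraction who also follow a selected supplier of a lower class is at most

$$\sum_{j<i}n_{ji}/P_j\le\sum_{j<i}1/Q_j\le\delta.$$

So $V_i\ge(1-\delta)m_i$. By (8), the normalized optimum is at least $(1-\delta)(\Gamma-\epsilon')$.

**Unsatisfiable formulas.** Take any feasible solution $(p,M)$. Let $t_j$ be the fraction of $T_j$ covered by $M\cap J_j$. Say that class $j$ is *present* in layer $i\ge j$ if $t_jn_{ji}\ge\delta$.

A class that is not present reaches less than a $\delta$ fraction of the layer. For $j<i$, this is a union bound over the probes. For $j=i$, we have $t_i<\delta/n_{ii}<H_i/P_i$, and Lemma 4(c) applies. So a layer with no class present has $V_i\le(k+1)\rho\delta$.

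If some layer has a class present, let $i^*$ be the first such layer and let $j\le i^*$ be a class present in it. Layer $i^*$ follows no class above $i^*$, so $V_{i^*}\le m_{i^*}$. If $i^*=0$, then Lemma 4(d) gives the stronger bound $V_0\le1/\kappa+4\delta$.

Now consider a uniform user in a layer $i>i^*$. The number of its $j$-probes covered by $M$ is binomial with mean $t_jn_{ji}\ge\delta Q_j$. By Chebyshev's inequality, this number is below $\delta Q_j/2$ with probability at most $4/(\delta Q_j)\le\delta$. By Lemma 4(a), two of its $j$-probes lie in a common set $T_u$ with probability at most $P_j^2\Delta_j^2/|T_j|\le\delta$.

Outside these two events, the user follows at least $\delta Q_j/2$ distinct selected suppliers of class $j$. Under a $\Lambda$-balanced rule, the classes above $j$ then receive total credit at most $2\Lambda C_j/(\delta Q_j)\le\delta$. Therefore

$$V_i\le m_j+3\rho\delta\le m_{i^*}+3\rho\delta\qquad(i>i^*).$$

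We sum over the layers. If $i^*\ge1$, the main terms total at most $m_{i^*}\sum_{i\ge i^*}a_i=1$. If $i^*=0$, they total at most $a_0/\kappa+\sum_{i\ge1}a_i\le1$. If no layer has a class present, there is no main term. In every case the normalized value is at most $1+O(\delta)$, with a constant depending only on $k$ and $\rho$.

Choosing $\epsilon'$ and then $\delta$ small makes the ratio between the unsatisfiable and satisfiable bounds less than $1/\Gamma+\epsilon$. ∎

## Appendix C. Analysis of Algorithm 1

Let $h(y)=y/(1-e^{-y})$, with $h(0)=1$. We use three descriptions of $h$:

- $1/h(y)=\int_0^1e^{-yt}dt$, so $h$ is increasing and $\ln h$ is concave.
- $h(y)=\frac y2+\frac y2\coth\frac y2$, so $h$ is convex.
- $h(y)-y=y/(e^y-1)$ is decreasing, so $h'\le1$.

For $y=\ell(v)$ we have

$$1-e^{-y}=\frac1v,\qquad vy=h(y),\qquad v-1=\frac1{e^y-1},\qquad v\ell'(v)=-(e^y-1).\tag{9}$$

In particular, $(v-1)\ell(v)=y/(e^y-1)$ is increasing in $v$.

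### Proof of Lemma 2

Let $\mu_1>\dots>\mu_n=K$ be the distinct values of $\hat m_u$, including the dummy. Let $w_j$ be the total $\beta$-weight at $\mu_j$. Put $B_0=0$ and $B_j=w_1+\dots+w_j$, so $B_n=1$. Define $\theta_j>1/\mu_j$ by

$$\sum_{i\le j}w_i\,\ell(\mu_i\theta_j)=1,$$

and put $\theta_0=0$. These numbers increase with $j$, and $\theta_n=1$ by (4). For $1\le s\le\bar\rho$ we have $\theta(s)=\max\{1/s,\theta_j\}$, where $j$ is the number of values $\mu_i$ above $s$.

Let $\chi(v)=v-1-\ln v$ for $v\ge1$, and $\chi(v)=0$ for $v<1$. For $0\le\theta\le1\le\mu$,

$$\int_1^\mu(\theta-1/s)^+ds=\chi(\mu\theta).$$

Writing $\theta(s)-1/s$ as a telescoping sum over the $j$ with $\mu_j>s$ gives

$$\int_0^{\bar\rho}\theta(s)\,ds=1+\ln\bar\rho+\sum_{j=1}^n\big[\chi(\mu_j\theta_j)-\chi(\mu_j\theta_{j-1})\big].\tag{10}$$

To bound the $j$-th term, we add the weight $w_j$ gradually. For $B\in(B_{j-1},B_j]$, put $w'_i=w_i$ for $i<j$ and $w'_j=B-B_{j-1}$. Define $\vartheta(B)$ by

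$$\sum_{i\le j}w'_iy_i=1,\qquad\text{where }y_i=\ell(\mu_i\vartheta(B)).$$

Then $\vartheta(B_j)=\theta_j$, and $\vartheta(B)\to\max\{\theta_{j-1},1/\mu_j\}$ as $B\downarrow B_{j-1}$. So the $j$-th term of (10) is the total increase of $\chi(\mu_j\vartheta(B))$ on this interval.

Implicit differentiation and (9) give

$$\frac{d\ln\vartheta}{dB}=\frac{y_j}{\sum_iw'_i(e^{y_i}-1)},\qquad \frac{d}{dB}\chi(\mu_j\vartheta)=\frac{y_j}{e^{y_j}-1}\cdot\frac1{\sum_iw'_i(e^{y_i}-1)}.$$

The weighted mean of the $y_i$ is $1/B$, and $y_j$ is the largest of them. So the first factor in the last expression is at most $1/(B(e^{1/B}-1))$. By Jensen's inequality, the second factor obeys the same bound. Hence the sum in (10) is at most

$$\int_0^1\frac{dB}{B^2(e^{1/B}-1)^2}=\int_1^\infty\frac{dy}{(e^y-1)^2}=\int_1^\kappa\frac{v-1}{v}\,dv=\kappa-1-\ln\kappa,$$

using the substitutions $y=1/B$ and $y=\ell(v)$. Thus (10) is at most $\kappa+\ln(\bar\rho/\kappa)=\Gamma$. ∎

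### Sampling for one pair

Fix a pair $\omega$ and write $z_u=z_{\omega u}$. Until the end of the proof of Lemma 3, all sums run over $N_\omega$.

**Lemma 5.** *Select each $u$ independently with probability $\min\{1,x_uy_u\}$, where $y_u\ge0$, and $y_u=0$ unless $m_u\ge\sigma$, for some $\sigma>0$. Put $X=\sum z_uy_u$ and $G=\sum z_uy_um_u$. Then the pair is reached with probability at least $\sum z_u(1-e^{-y_u})$. The average margin of the selected suppliers, taken as zero if there are none, has expectation at least $\min\{\sigma,G/h(X)\}$.*

*Proof.* If some $x_uy_u\ge1$, both claims are immediate. Otherwise put $\pi_u=x_uy_u$, $X'=\sum\pi_u\ge X$ and $G'=\sum\pi_um_u$. The pair is reached with probability at least $1-e^{-X}$. Concavity and $\sum z_u\le1$ give the first claim.

Let $\Phi(t)=\prod_u(1-\pi_ut)$. If $n_u$ counts the selected suppliers other than $u$, then

$$\mathbb E\frac1{1+n_u}=\int_0^1\prod_{u'\ne u}(1-\pi_{u'}t)\,dt\ \ge\ \int_0^1\Phi(t)\,dt.$$

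Write each margin as $\sigma+(m_u-\sigma)$. The expected average margin $V$ then satisfies

$$V\ge\sigma(1-\Phi(1))+(G'-\sigma X')\int_0^1\Phi(t)\,dt,$$

where $G'-\sigma X'\ge0$. The function $\Phi(t)e^{X't}$ is nonincreasing on $[0,1]$. So with $\zeta=\Phi(1)e^{X'}\in[0,1]$, we have $\Phi(t)\ge\zeta e^{-X't}$. This gives

$$V-\sigma\ \ge\ \zeta\Big(\frac{G'-\sigma X'}{h(X')}-\sigma e^{-X'}\Big)=\zeta\Big(\frac{G'}{h(X')}-\sigma\Big).$$

Hence $V\ge\min\{\sigma,G'/h(X')\}$. Finally, $G'\ge G+\sigma(X'-X)$ and $h(X')\le h(X)+(X'-X)$. So $G'/h(X')\ge\min\{\sigma,G/h(X)\}$. ∎

### Proof of Lemma 3

**The term $c_\omega$.** For $s<\hat m_u$, (9) gives $\theta(s)(1-e^{-y_u})=1/\hat m_u$. This integrates to $1$ over $[0,\hat m_u)$. By Lemma 5, the $\theta$-weighted integral of the probability of reaching $\omega$ is at least $\sum z_u$.

It remains to show that $\int_0^{\bar\rho}\theta(s)V(s)\,ds\ge\sum z_um_u$, where $V(s)$ is the expected average margin given $s$.

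**Notation.** For $s\ge K$, put

$$Z_s=\sum_{m_u>s}z_u,\qquad \bar y_s=\frac1{Z_s}\sum_{m_u>s}z_u\,\ell(m_u),$$

with $\bar y_s=0$ if $Z_s=0$. Both are nonincreasing in $s$. Write $Z=Z_K$ and $\bar y=\bar y_K\le\ell(K)$, and set

$$\gamma=(1-Z)\,(\ln h)'(\bar y)\ge0.$$

The target decomposes as

$$\sum z_um_u=\sum z_u\min\{m_u,K\}+\int_K^{\bar\rho}Z_s\,ds.\tag{11}$$

**Cutoffs below $K$.** Here $y_u=\ell(\hat m_u)$ does not depend on $s$, and Lemma 5 applies with $\sigma=1$. We claim that

$$\int_0^KV(s)\,ds\ \ge\ \sum z_u\min\{m_u,K\}-\gamma(K-1)Z\big(\ell(K)-\bar y\big).\tag{12}$$

If $G/h(X)\ge1$, the left side is at least $K$ and the claim is clear. Otherwise the left side is at least $KG/h(X)$. By (9), $Km_uy_u=\min\{m_u,K\}\,h(y_u)$. So

$$\frac{KG}{h(X)}-\sum z_u\min\{m_u,K\}=\sum z_u\min\{m_u,K\}\,d_u,\qquad d_u=\frac{h(y_u)}{h(X)}-1.$$

Since $h$ is convex and increasing and $\sum z_u\le1$, we have $\sum z_ud_u\ge0$. Also $X\le\ell(K)$, so $d_u\ge0$ whenever $m_u\le K$. Subtract $\sum z_ud_u$ and drop the remaining nonnegative terms with $m_u\le K$. The sum is then at least

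$$(K-1)\sum_{m_u>K}z_ud_u\ \ge\ (K-1)Z\Big(\frac{h(\bar y)}{h(X)}-1\Big)\ \ge\ -(K-1)Z\,(\ln h)'(\bar y)\,(X-\bar y).$$

The first step is Jensen's inequality. The second uses $t-1\ge\ln t$ and the concavity of $\ln h$. Finally, $X\le(1-Z)\ell(K)+Z\bar y$, so $X-\bar y\le(1-Z)(\ell(K)-\bar y)$. This proves (12).

**Cutoffs at least $K$.** We claim that

$$\theta(s)V(s)\ \ge\ Z_s+\gamma Z_s\bar y_s.\tag{13}$$

Assume $Z_s>0$, since otherwise there is nothing to prove. Apply Lemma 5 with $\sigma=s$, and put $y^*=X/Z_s$. Since $\theta(s)\le1$, we have $y^*\ge\bar y_s$. By (9), $\theta(s)m_uy_u=h(y_u)$ for $m_u>s$. Jensen's inequality gives

$$\theta(s)\frac{G}{h(X)}\ \ge\ Z_s\frac{h(y^*)}{h(Z_sy^*)}=\frac{1-e^{-Z_sy^*}}{1-e^{-y^*}}.$$

The last expression is at most $1\le s\,\theta(s)$, so it is also a lower bound on $\theta(s)V(s)$. It is nondecreasing in $y^*$, because $y/(e^y-1)$ is decreasing. Therefore

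$$\theta(s)V(s)\ \ge\ Z_s\frac{h(\bar y_s)}{h(Z_s\bar y_s)}\ \ge\ Z_s\Big(1+(1-Z_s)\,\bar y_s\,(\ln h)'(\bar y_s)\Big).$$

The second step again uses $t\ge1+\ln t$ and the concavity of $\ln h$. Since $Z_s\le Z$ and $\bar y_s\le\bar y$, this proves (13).

**Combining the two ranges.** Integrate (13), add (12), and subtract (11). The surplus is at least $\gamma$ times

$$\int_K^{\bar\rho}Z_s\bar y_s\,ds-(K-1)Z\big(\ell(K)-\bar y\big)=\sum_{m_u>K}z_u\Big[(m_u-1)\ell(m_u)-(K-1)\ell(K)\Big].$$

Every bracket is nonnegative, because $(v-1)\ell(v)$ is increasing. ∎

### Proof of Theorem 2

Let $F^*$ be the largest value of $F$ on a feasible set. If $b<2/\epsilon^2$, enumeration finds it in polynomial time. Otherwise Lemmas 2 and 3 give $\mathbb EF(M')\ge F^*/\Gamma$.

**Restoring the budget.** Removing suppliers never lowers the share of a remaining supplier. So the returned set $M$ satisfies $F(M)\ge\min\{1,b/|M'|\}F(M')$. Since $F(M)\le F^*$, it follows that

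$$F(M')-F(M)\le\big(|M'|/b-1\big)^+F^*.$$

For every $s$, (4) and (5) give $\sum_u x_uy_u\le b/(1-\epsilon)$, where the sum is over all real suppliers. So, given $s$, the size $|M'|$ has mean at most $(1+2\epsilon)b$ and variance at most $2b$. Hence

$$\mathbb E\big(|M'|/b-1\big)^+\le2\epsilon+\sqrt{2/b}\le3\epsilon,$$

and $\mathbb EF(M)\ge(1/\Gamma-3\epsilon)F^*$.

**Finite precision.** The output is always feasible, so an error of $O(\epsilon)$ in total variation costs only $O(\epsilon)F^*$. The numbers $K$ and $\theta_j$ solve monotone equations and can be approximated by bisection. The dummy ensures $\ell(K)\le1/\epsilon$, so $K-1\ge e^{-1/\epsilon}$.

The density of $s$ is at most $1$. Except with probability $O(\epsilon)$, the cutoff is therefore at distance at least $\epsilon/|\mathcal S|$ from $K$ and from every margin. In that case, for $s\ge K$ and $m_u>s$,

$$m_u\theta(s)\ge m_u/s\ge1+\epsilon/(\bar\rho|\mathcal S|).$$

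All arguments of $\ell$ then exceed $1$ by at least an inverse polynomial. So inverse-polynomial accuracy in $K$, the $\theta_j$ and $s$ suffices. ∎

### Proof of Corollary 1

Theorem 2 and Lemma 1 give every ratio below $1/\Gamma$. Suppose a randomized polynomial-time algorithm had a larger expected ratio. On satisfiable instances of Appendix B, with small enough $\epsilon'$ and $\delta$, it would exceed the unsatisfiable bound with constant probability. This event can be checked using (2), so NP = RP would follow. Finally, $\rho\le\kappa$ is equivalent to $(e-1)\lambda\alpha\le1-\alpha$. ∎

## References

[1] S. Zheng, H. Xie and J. C. S. Lui, "Pricing social visibility service in online social networks: Modeling and algorithms," arXiv:2106.10473, 2021.

[2] G. L. Nemhauser, L. A. Wolsey and M. L. Fisher, "An analysis of approximations for maximizing submodular set functions—I," *Mathematical Programming*, vol. 14, 1978.

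[3] U. Feige, "A threshold of ln n for approximating set cover," *Journal of the ACM*, vol. 45, no. 4, 1998.

[4] S. Arora, C. Lund, R. Motwani, M. Sudan and M. Szegedy, "Proof verification and the hardness of approximation problems," *Journal of the ACM*, vol. 45, no. 3, 1998.

[5] R. Raz, "A parallel repetition theorem," *SIAM Journal on Computing*, vol. 27, no. 3, 1998.

[6] L. S. Shapley, "A value for n-person games," in *Contributions to the Theory of Games II*, 1953.

[7] T. P. Michalak, K. V. Aadithya, P. L. Szczepański, B. Ravindran and N. R. Jennings, "Efficient computation of the Shapley value for game-theoretic network centrality," *Journal of Artificial Intelligence Research*, vol. 46, 2013.

[8] G. Berbeglia and G. Joret, "Assortment optimisation under a general discrete choice model: A tight analysis of revenue-ordered assortments," arXiv:1606.01371.

[9] A. Aouad, V. Farias, R. Levi and D. Segev, "The approximability of assortment optimization under ranking preferences," *Operations Research*, vol. 66, no. 6, 2018.

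[10] Y.-C. Akchen and D. Mitrofanov, "Consider or choose? The role and power of consideration sets," arXiv:2302.04354.

[11] O. El Housni and R. Udwani, "When location shapes choice: Placement optimization of substitutable products," arXiv:2310.08568.

[12] P. Chalermsook, J. Chuzhoy, S. Kannan and S. Khanna, "Improved hardness results for profit maximization pricing problems with unlimited supply," in *Proc. APPROX*, 2012.

[13] S. Barman, O. Fawzi and P. Fermé, "Tight approximation guarantees for concave coverage problems," arXiv:2010.00970.
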